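# Gramian-based reachability limits for bilinear networks with reciprocal modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Cortés showed that one bilinear input can keep the minimum eigenvalue of the reachability Gramian of a symmetric network away from zero as the network grows. Their input modulates each link in one direction only. We ask what is possible when the modulation is reciprocal, that is, when the bilinear matrices are symmetric too. Fix a connected undirected graph with $n$ nodes, a set of control nodes, and a bound $r<1$ on the spectral radius of the discrete-time Lyapunov operator. We prove that every reciprocal network with these data can be replaced by another one whose Gramian is diagonal and at least half the diagonal of the original. Hence, when drift and modulation weights are designed jointly, an explicit convex program gives the optimal minimum eigenvalue, trace, $n$-th root of the determinant, and trace of the inverse within a factor of two. For fixed $r$ and a fixed number of control nodes, the minimum eigenvalue is always $O(n^{-1/2})$. We determine its optimal order on grids controlled from a corner and over all graphs of given maximum degree. Finally, on bounded-degree graphs, a single input acting on the self loops of a redesigned drift matches any reciprocal network in all four metrics, with a stability margin that is smaller but independent of $n$.

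## I. Introduction

In many complex networks, interactions are reciprocal for physical reasons. A resistor, a spring, or a gap junction couples its two endpoints through a single coefficient. An actuator that changes this coefficient changes the interaction in both directions at once. Symmetric linear networks are hard to steer from a few nodes, and modulating their interconnections has been proposed as a remedy. This paper studies how much of that remedy survives when the modulation must respect the symmetry of the network.

### Literature review

Consider symmetric linear networks with a fixed number of control nodes and spectral radius bounded away from one. The minimum eigenvalue of their Gramian decays exponentially with the number of nodes [2], [3]. Anisotropic weights can remove this decay [4], and the role of the distance to the control nodes is examined in [5]. On the design side, [6] tunes the weights of a linear network on a fixed topology through a sequence of convex relaxations, and [7] constructs linear networks with diagonal Gramians.

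Zhao and Cortés [1] extend the Gramian-based metrics to bilinear networks. They study two kinds of modulation that do not help a symmetric network: that of finitely many interconnections, and a weak, homogeneous modulation of all self loops [1, Theorems 5 and 6]. They also exhibit a line network whose minimum Gramian eigenvalue stays bounded below after one bilinear input is added [1, Example 5]. The matrix of that input is a directed shift. In continuous time, [8] derives global reachability estimates from the bilinear Gramian, [9] proves supermodularity of the $\mathcal H_2$-norm in the set of modulated directed edges, and [10] studies low-rank approximation of the Gramian. We are not aware of results on the best Gramian attainable by reciprocal modulation, or of a design method for bilinear network weights with a constant-factor guarantee.

Our proofs borrow several ideas. Conjugation by exponential weights goes back to Combes and Thomas [11], and polynomial approximation of inverses of sparse matrices to Demko, Moss, and Smith [12]. Entrywise geometric means of stochastic matrices appear in Szegedy's quantum walk [13]. The idea of reproducing a local evolution with interference by a nonnegative flow comes from [14], [15], which treat quantum dynamics.

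### Statement of contributions

We consider bilinear networks whose matrices are symmetric and supported on a given connected graph, and whose Lyapunov operator has spectral radius at most $r<1$.

Our first and main contribution (Theorem 1) is that networks with diagonal Gramians are optimal in this class up to a factor of two. The factor does not depend on the graph, the control nodes, or $r$, even though the optimal minimum eigenvalue can be exponentially small in $n$. This reduces the nonconvex problem of designing the drift and modulation weights to a convex program. The resulting network has as many bilinear inputs as the maximum degree of the graph.

Our second contribution consists of scaling laws. Let $q=r/(1+\sqrt{1-r^2})$, and let $d(i)$ be the distance from node $i$ to the $p$ control nodes. The optimal minimum eigenvalue equals
$$
\frac{1}{1-r}\Big(\sum_i q^{-2d(i)}\Big)^{-1/2}
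$$
times a factor between $1/4$ and $2\sqrt{p(1+\ln n)}$. No formula in the distances alone can avoid the logarithm. For fixed $r$, $p$, and $\Delta\ge3$, the optimum over all graphs of degree at most $\Delta$ has exact order $n^{-1/2-\ln(1/q)/\ln(\Delta-1)}$.

Our third contribution concerns a single input that modulates the self loops with node-dependent strengths, on graphs of bounded degree. If the drift can be redesigned, such an input matches every reciprocal network, at a smaller stability margin that does not depend on $n$. If the drift is prescribed and its edge weights are bounded away from zero, such an input makes the minimum eigenvalue decay at most exponentially in $\max_i d(i)$, rather than in $n$. In particular, homogeneity is essential to the exponential bound of [1, Theorem 6].

### Organization

Section II states the problem. Section III constructs networks with diagonal Gramians, and Section IV proves that they are nearly optimal. Section V derives the scaling laws, Section VI treats self-loop modulation, and Section VII concludes.

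### Notation

Inequalities between vectors are entrywise. Inequalities between symmetric matrices, or self-adjoint operators, refer to the semidefinite order. We write $e_i$ for the canonical vectors, $\rho$ for the spectral radius, and $\|\cdot\|$ for the Euclidean and spectral norms. The space $\mathbb R^{n\times n}$ carries the inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, with norm $\|\cdot\|_F$. The symbols $\otimes$ and $\circ$ denote the Kronecker and entrywise products. For nodes of a graph, $i\sim j$ means that $i$ and $j$ are adjacent **or equal**. A matrix $M$ is *supported* on the graph if $M_{ij}=0$ unless $i\sim j$.

## II. Problem Formulation

Let $G$ be a connected simple undirected graph with nodes $1,\dots,n$, where $n\ge2$, and maximum degree $\Delta$. Let $S$ be a set of $p\geq1$ control nodes, with indicator vector $b$. Let $B$ have columns $e_i$, $i\in S$, so that $BB^T=\operatorname{diag}(b)$. We study the network $(A,F,B)$ given by
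$$
x(k+1)=Ax(k)+\sum_{a=1}^mF_ax(k)v_a(k)+Bu(k).
$$
Write $M_0=A$ and $M_a=F_a$ for $a\geq1$, and define the Lyapunov operator
$$
\Phi(X)=\sum_{a=0}^mM_aXM_a^T .
$$
Its matrix is $\sum_aM_a\otimes M_a$. When $\rho(\Phi)<1$, the reachability Gramian of [1] is $\mathcal W=\sum_{k\ge0}\Phi^k(BB^T)$, the unique solution of
$$
\mathcal W=\Phi(\mathcal W)+BB^T. \tag{1}
$$
The Gramian is the same if the linear and bilinear terms share input signals.

**Definition 1** *(Reciprocal networks).* A network is *reciprocal on $G$* if $A,F_1,\dots,F_m$ are symmetric and supported on $G$. For $r\in(0,1)$, the class $\mathcal N(G,S,r)$ consists of all such networks with $\rho(\Phi)\le r$. The number $m$ and the signs of the weights are arbitrary. We call $1-r$ the *stability margin*.

For a network in this class, $\Phi$ is self-adjoint. Therefore
$$
\|\Phi(X)\|_F\le r\|X\|_F\quad\text{for all }X\in\mathbb R^{n\times n}. \tag{2}
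$$
Throughout, we set $s=\sqrt{1-r^2}$ and $q=r/(1+s)\in(0,1)$. These constants satisfy
$$
r=\frac{2q}{1+q^2},\qquad s=\frac{1-q^2}{1+q^2}=1-rq,\qquad rq-q^2=sq^2. \tag{3}
$$

A *metric* is any of the four functions
$$
f(\mathcal W)=\lambda_{\min}(\mathcal W),\quad \operatorname{tr}(\mathcal W),\quad \det(\mathcal W)^{1/n},\quad 1/\operatorname{tr}(\mathcal W^{-1}),
$$
where the last is zero for singular $\mathcal W$. Our goal is to determine
$$
f^*=\sup\{f(\mathcal W):(A,F,B)\in\mathcal N(G,S,r)\}.
$$
We write $\lambda^*$ for $f^*$ when $f=\lambda_{\min}$.

All our results concern these metrics. By [1, Theorem 2], the Gramian bounds the control energy from below for inputs that obey an amplitude constraint. We do not claim that a large Gramian implies a small control energy.

**Example 1** *(Directed modulation).* In [1, Example 5], $G$ is a line, $B=e_1$, $A_{ij}=0.05$ for $|i-j|\le1$, and $F$ is the shift $e_i\mapsto e_{i+1}$, $e_n\mapsto0$. Then $\mathcal W\ge\sum_kF^kBB^T(F^T)^k=I$. Conjugating $A$ and $F$ by $\operatorname{diag}(4^{-i})$ gives matrices of norm at most $0.2625$ and $0.25$. Hence $\rho(\Phi)\le0.2625^2+0.25^2<0.14$ for every $n$. •

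Reciprocal networks cannot behave in this way on any graph.

**Proposition 1** *(Square-root barrier).* If $n>p$, then
$$
\lambda^*\le\frac{r}{1-r^2}\sqrt{\frac{p}{n-p}} .
$$

*Proof.* By (1) and (2), $\|\mathcal W-BB^T\|_F^2\le r^2\|\mathcal W\|_F^2$. Completing the square gives
$$
\Big\|\mathcal W-\frac{BB^T}{1-r^2}\Big\|_F^2\le\frac{r^2p}{(1-r^2)^2}.
$$
The left side is at least $\sum_{i\notin S}\mathcal W_{ii}^2\ge(n-p)\lambda_{\min}(\mathcal W)^2$. ∎

This bound ignores the graph. The rest of the paper determines how the graph affects the answer.

## III. Networks with Diagonal Gramians

This section describes a convex family of designs. We start with a standard fact.

**Lemma 1** *(Stability test).* Let $\Gamma(X)=\sum_aN_aXN_a^T$, where $\sum_a\|N_a\|^2<\infty$. If $\Gamma(Y)\le\kappa Y$ for some $Y>0$, then $\rho(\Gamma)\le\kappa$.

*Proof.* Replacing $N_a$ by $Y^{-1/2}N_aY^{1/2}$ preserves the spectrum of $\Gamma$, so we may assume $Y=I$. The block row $N=[N_0\ N_1\ \cdots]$ then satisfies $\|N\|^2\le\kappa$. Since $\Gamma(X)=N(I\otimes X)N^T$, we get $\|\Gamma(X)\|\le\kappa\|X\|$. ∎

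Call a matrix $K$ *admissible* if it is symmetric, entrywise nonnegative, supported on $G$, and satisfies $\rho(K)\le r$. The Perron–Frobenius theorem, applied to each irreducible block of such a matrix, gives a vector $\pi$ with positive entries and $K\pi\le r\pi$.

**Lemma 2** *(Realization).* For every admissible $K$, some network in $\mathcal N(G,S,r)$ with $m=\Delta$ has Gramian $\operatorname{diag}((I-K)^{-1}b)$.

*Proof.* By Vizing's theorem [16], the edges of $G$ can be colored with $0,\dots,\Delta$ so that edges sharing a node have different colors. Give the pair $(i,i)$ a color that is missing at node $i$. Let $(M_a)_{ij}=\sqrt{K_{ij}}$ if $(i,j)$ has color $a$, and $(M_a)_{ij}=0$ otherwise.

Each $M_a$ is symmetric and has at most one nonzero entry per column. Hence $\Phi(\operatorname{diag}(y))=\operatorname{diag}(Ky)$ for every $y$. Lemma 1 with $Y=\operatorname{diag}(\pi)$ gives $\rho(\Phi)\le r$, and the stated matrix solves (1). ∎

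**Example 2** *(Star network).* Let $G$ be a star controlled from its center. Let $K$ equal $r/\sqrt{n-1}$ on the edges and zero on the diagonal. Then $(I-K)^{-1}b$ equals $1/(1-r^2)$ at the center and $r/((1-r^2)\sqrt{n-1})$ at the leaves. Thus Proposition 1 holds with equality. •

The vector $(I-K)^{-1}b$ is not concave in $K$, so we change variables. Take one variable $z_{ij}\ge0$ for each ordered pair $i\sim j$, and put $\mu_i(z)=\sum_{j\sim i}z_{ij}$. Let $\mathcal Z$ be the set of all such $z$ with
$$
\mu_i(z)\le r\sum_{j\sim i}\sqrt{z_{ij}z_{ji}}+b_i\sqrt{\mu_i(z)},\qquad i=1,\dots,n. \tag{4}
$$
The left side of (4) is linear and the right side is concave, so $\mathcal Z$ is convex. Summing (4) over $i$ gives $(1-r)\sum_i\mu_i\le(p\sum_i\mu_i)^{1/2}$, so $\mathcal Z$ is compact. Let $w(z)$ be the vector with entries $\sqrt{\mu_i(z)}$.

**Proposition 2** *(Feasible points yield networks).* For $z\in\mathcal Z$, define
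$$
K_{ij}=r\sqrt{\frac{z_{ij}z_{ji}}{\mu_i\mu_j}}
$$
if $i\sim j$ and $\mu_i\mu_j>0$, and $K_{ij}=0$ otherwise. Then $K$ is admissible and $(I-K)^{-1}b\ge w(z)$.

*Proof.* For $y\in\mathbb R^n$ and $K_{ij}\neq0$,
$$
K_{ij}|y_iy_j|\le\frac r2\Big(\frac{z_{ij}}{\mu_i}y_i^2+\frac{z_{ji}}{\mu_j}y_j^2\Big).
$$
Summing gives $|y^TKy|\le r\|y\|^2$, so $K$ is admissible.

Note that $z_{ij}z_{ji}=0$ whenever $\mu_i\mu_j=0$. Hence (4) reads $w_i^2\le w_i(Kw)_i+b_iw_i$, which implies $w\le Kw+b$. The claim follows because $(I-K)^{-1}$ is entrywise nonnegative. ∎

We obtain points of $\mathcal Z$ from flows that are attenuated by $q^2$ at each step. A *flow* is a family of numbers $\varphi_{ij}\ge0$ indexed by the ordered pairs $i\sim j$. We write $\varphi_i^{\rm out}=\sum_j\varphi_{ij}$ and $\varphi_i^{\rm in}=\sum_j\varphi_{ji}$. The term $\varphi_{ii}$ appears in both sums.

**Lemma 3** *(Flows yield feasible points).* Suppose that a flow satisfies
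$$
s(\varphi_i^{\rm out}-q^2\varphi_i^{\rm in})\le b_i\sqrt{\varphi_i^{\rm out}+q^2\varphi_i^{\rm in}},\qquad i=1,\dots,n. \tag{5}
$$
Then $z_{ij}=\varphi_{ij}+q^2\varphi_{ji}$ defines a point of $\mathcal Z$ with $\mu_i(z)=\varphi_i^{\rm out}+q^2\varphi_i^{\rm in}$.

*Proof.* The Cauchy–Schwarz inequality gives $\sqrt{z_{ij}z_{ji}}\ge q(\varphi_{ij}+\varphi_{ji})$. By (3),
$$
\mu_i-r\sum_{j\sim i}\sqrt{z_{ij}z_{ji}}\le(1-rq)\varphi_i^{\rm out}-(rq-q^2)\varphi_i^{\rm in}=s(\varphi_i^{\rm out}-q^2\varphi_i^{\rm in}).
$$
Thus (5) implies (4). ∎

## IV. Near-Optimality of Diagonal Gramians

In a general reciprocal network, different paths interfere, and the diagonal of $\mathcal W$ obeys no closed equation. We show that it is nevertheless dominated by a flow. In this section, $\mathcal W$ is the Gramian of an arbitrary network in $\mathcal N(G,S,r)$, and
$$
\omega_i=\|\mathcal We_i\|\ge\mathcal W_{ii}.
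$$

**Lemma 4** *(Two-weight inequality).* Let $\xi,\eta\in\mathbb R^n$ be nonnegative, and suppose that $(\xi_i-\xi_j)(\eta_i-\eta_j)=0$ whenever $i\sim j$. Then
$$
\sum_{i=1}^n\Big(\xi_i\eta_i-\frac r2(\xi_i^2+\eta_i^2)\Big)\omega_i^2\le\sum_{i\in S}\xi_i\eta_i\,\omega_i .
$$

*Proof.* Let $X=\operatorname{diag}(\xi)$ and $Y=\operatorname{diag}(\eta)$. The $(i,j)$ entry of
$$
XYM_a+M_aXY-XM_aY-YM_aX
$$
is $(\xi_i-\xi_j)(\eta_i-\eta_j)(M_a)_{ij}=0$. Multiplying on the right by $\mathcal WM_a$ and summing over $a$, we obtain
$$
XY\Phi(\mathcal W)+\Phi(XY\mathcal W)=X\Phi(Y\mathcal W)+Y\Phi(X\mathcal W).
$$
Take the inner product with $\mathcal W$. Since $\Phi$ is self-adjoint, the two terms on each side contribute equally. Together with (2), this gives
$$
\langle XY\mathcal W,\Phi(\mathcal W)\rangle=\langle X\mathcal W,\Phi(Y\mathcal W)\rangle\le r\|X\mathcal W\|_F\|Y\mathcal W\|_F\le\frac r2\sum_i(\xi_i^2+\eta_i^2)\omega_i^2 .
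$$
By (1), the left side equals $\sum_i\xi_i\eta_i\omega_i^2-\sum_{i\in S}\xi_i\eta_i\mathcal W_{ii}$. The result follows from $\mathcal W_{ii}\le\omega_i$. ∎

The hypothesis of Lemma 4 says that the map $i\mapsto(\xi_i,\eta_i)$ sends every edge into a horizontal or vertical line. The next proof exploits this by mapping the graph onto a staircase.

**Lemma 5** *(Staircase inequality).* Let $\ell,h\in\mathbb R^n$ satisfy
$$
0\le\ell\le h,\qquad q^2h_j\le\ell_i\quad\text{whenever }i\sim j. \tag{6}
$$
Then
$$
s\sum_{i=1}^n(h_i-\ell_i)\,\omega_i^2\le2\sum_{i\in S}(h_i+\ell_i)\,\omega_i . \tag{7}
$$

*Proof.* If some $\ell_i$ vanishes, then (6) and connectivity force $\ell=h=0$. We may therefore assume that all entries are positive.

We first reduce to powers of $q^2$. For $\theta\in[0,1)$ and $t>0$, let $R_\theta(t)$ be the largest number of the form $q^{2(\theta-k)}$, $k\in\mathbb Z$, that does not exceed $t$. The map $R_\theta$ is nondecreasing, and $R_\theta(q^2t)=q^2R_\theta(t)$. Applying it to the entries of $\ell$ and $h$ therefore preserves (6). Moreover,
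$$
\int_0^1R_\theta(t)\,d\theta=t\int_0^1q^{2\theta}\,d\theta .
$$
Since (7) is linear in $(\ell,h)$, it suffices to prove it for each rounded pair. After dividing by $q^{2\theta}$, we may assume that
$$
\ell_i=q^{-2k_i^-},\qquad h_i=q^{-2k_i^+},\qquad k_i^\pm\in\mathbb Z .
$$
Condition (6) now says that $k_i^-\le k_i^+$, and that $k_j^+\le k_i^-+1$ for $i\sim j$, including $i=j$. Hence, whenever $i\sim j$, the four integers $k_i^\pm,k_j^\pm$ lie in a common set $\{k,k+1\}$.

Next, define points of the plane by
$$
P_k=\begin{cases}(q^{-k-1/2},\,q^{-k+1/2}),&k\text{ even},\\ (q^{-k+1/2},\,q^{-k-1/2}),&k\text{ odd}.\end{cases}
$$
The coordinates of $P_k$ have product $q^{-2k}$. Along the segment $[P_k,P_{k+1}]$, one coordinate is constant and equal to $c_k=q^{-k-1/2}$, while the other runs from $qc_k$ to $c_k/q$. Set
$$
(\xi_i,\eta_i)=\tfrac12\big(P_{k_i^-}+P_{k_i^+}\big).
$$
Adjacent nodes are mapped into a common segment, so Lemma 4 applies. The product of the coordinates is affine on each segment, so $\xi_i\eta_i=(\ell_i+h_i)/2$.

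It remains to compute $g_i=\xi_i\eta_i-\frac r2(\xi_i^2+\eta_i^2)$. By (3), $q+q^{-1}=2/r$ and $q^{-1}-q=2s/r$.

- If $k_i^-=k_i^+$, then $\xi_i/\eta_i=q^{\pm1}$. Hence $g_i=0$, and also $h_i-\ell_i=0$.
- If $k_i^-=k$ and $k_i^+=k+1$, then the two coordinates are $c_k$ and $c_k/r$. Hence $g_i=c_k^2s^2/(2r)$, while $h_i-\ell_i=c_k^2(q^{-1}-q)=2c_k^2s/r$.

In both cases $g_i=s(h_i-\ell_i)/4$, and Lemma 4 gives (7). ∎

We can now prove the main result.

**Theorem 1** *(Diagonal Gramians are optimal within a factor of two).* For every network in $\mathcal N(G,S,r)$, with Gramian $\mathcal W$, there is $z\in\mathcal Z$ such that
$$
w_i(z)\ge\tfrac12\|\mathcal We_i\|,\qquad i=1,\dots,n.
$$
Consequently, some network in $\mathcal N(G,S,r)$ with $\Delta$ bilinear inputs and nonnegative weights has a diagonal Gramian
$$
\mathcal W'\ge\tfrac12\operatorname{diag}(\mathcal W_{11},\dots,\mathcal W_{nn}).
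$$

*Proof.* We claim that there is a flow such that, for all $i$,
$$
s(\varphi_i^{\rm out}-q^2\varphi_i^{\rm in})\le\frac{b_i\omega_i}{2},\qquad-(\varphi_i^{\rm out}+q^2\varphi_i^{\rm in})\le-\frac{\omega_i^2}{4}. \tag{8}
$$
These inequalities are linear in $\varphi\ge0$. Give them multipliers $\sigma_i\ge0$ and $\psi_i\ge0$, respectively. In the weighted sum of the left sides, the coefficient of $\varphi_{ij}$ is
$$
(s\sigma_i-\psi_i)-q^2(s\sigma_j+\psi_j).
$$
By Farkas' lemma, (8) is solvable provided that the weighted sum of the right sides is nonnegative whenever all these coefficients are nonnegative.

Suppose that the coefficients are nonnegative. Then $\ell=s\sigma-\psi$ and $h=s\sigma+\psi$ satisfy (6). The weighted sum of the right sides is
$$
\sum_i\Big(\frac{\sigma_ib_i\omega_i}{2}-\frac{\psi_i\omega_i^2}{4}\Big)=\frac1{8s}\Big(2\sum_{i\in S}(h_i+\ell_i)\omega_i-s\sum_i(h_i-\ell_i)\omega_i^2\Big),
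$$
which is nonnegative by Lemma 5. This proves the claim.

A solution of (8) satisfies (5). Lemma 3 then gives $z\in\mathcal Z$ with $\mu_i(z)\ge\omega_i^2/4$. The last assertion follows from Proposition 2 and Lemma 2. ∎

**Corollary 1** *(Convex design).* For each of the four metrics, the problem
$$
J_f=\max_{z\in\mathcal Z}\ f\big(\operatorname{diag}(w(z))\big) \tag{9}
$$
maximizes a concave function over a compact convex set, and
$$
J_f\le f^*\le2J_f .
$$
A maximizer yields, through Proposition 2 and Lemma 2, a network with $\Delta$ bilinear inputs and $f(\mathcal W)\ge f^*/2$.

*Proof.* The function $y\mapsto f(\operatorname{diag}(y))$ is the minimum, the sum, the geometric mean, or a multiple of the harmonic mean. Each is concave and nondecreasing for $y\ge0$. Each $w_i(z)$ is concave, so the objective is concave.

Every metric is monotone in the semidefinite order, so Proposition 2 and Lemma 2 give $J_f\le f^*$. Every metric is also homogeneous of degree one and satisfies
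$$
f(\mathcal W)\le f(\operatorname{diag}(\mathcal W_{11},\dots,\mathcal W_{nn})). \tag{10}
$$
This is immediate for the first two metrics. For the others, it follows from Hadamard's inequality and from $(\mathcal W^{-1})_{ii}\ge1/\mathcal W_{ii}$. Theorem 1 now gives $f^*\le2J_f$. ∎

Program (9) has one variable per node and two per edge. Its guarantee holds against networks with any number of bilinear inputs.

## V. Scaling Laws for the Minimum Eigenvalue

We now estimate $\lambda^*$ in closed form. Let $d(i)$ be the distance from node $i$ to $S$, and let $N_k$ be the number of nodes with $d(i)\ge k$. Define
$$
Z=\sum_{i=1}^nq^{-2d(i)},\qquad Z_\infty=\max_{k\ge0}N_kq^{-2k}.
$$
Given a network, let $\mathcal U_k$ be the span of the columns of all products $M_{a_1}\cdots M_{a_t}B$ with $0\le t<k$, and let $\mathcal U_0=\{0\}$. The next bound adapts the method of [12].

**Lemma 6** *(Dimension bound).* For every network in $\mathcal N(G,S,r)$ and every $k\ge0$,
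$$
\lambda_{\min}(\mathcal W)\sqrt{n-\dim\mathcal U_k}\le\frac{2\sqrt p\,q^k}{1-r}.
$$

*Proof.* For $k=0$, use $\|\mathcal W\|_F\le\sqrt p/(1-r)$, which follows from (1) and (2). Let $k\ge1$. In terms of the Chebyshev polynomials $T_j$,
$$
\frac1{1-rt}=\frac1s\Big(1+2\sum_{j\ge1}q^jT_j(t)\Big),\qquad |t|\le1 .
$$
The terms with $j\ge k$ contribute at most $2q^k/(s(1-q))$ in absolute value, and $s(1-q)=(1-r)(1+q)\geq 1-r$.

Apply the expansion to the self-adjoint contraction $\Phi/r$. We get $\mathcal W=P(\Phi)(BB^T)+E$, where $\deg P<k$ and $\|E\|_F\le2\sqrt p\,q^k/(1-r)$. The columns of the first term lie in $\mathcal U_k$. If $Q$ is the orthogonal projector onto $\mathcal U_k^\perp$, then
$$
\lambda_{\min}(\mathcal W)\sqrt{\operatorname{rank}Q}\le\|Q\mathcal W\|_F=\|QE\|_F\le\|E\|_F .\qquad∎
$$

**Theorem 2** *(Distance law).* For every connected $G$, every $S$, and every $r\in(0,1)$,
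$$
\frac1{4\sqrt Z}\le(1-r)\lambda^*\le2\sqrt{\frac p{Z_\infty}}\le2\sqrt{\frac{p(1+\ln n)}{Z}} .
$$

*Proof.* Vectors in $\mathcal U_k$ vanish at the nodes with $d(i)\ge k$. Thus $n-\dim\mathcal U_k\ge N_k$, and Lemma 6 gives the middle inequality.

For the last inequality, order the nodes by nonincreasing distance. If $i$ is the $t$-th node, then $N_{d(i)}\ge t$, so $q^{-2d(i)}\le Z_\infty/t$. Summing gives $Z\le(1+\ln n)Z_\infty$.

For the first inequality, set $\lambda=1/(2s^2\sqrt Z)$ and $\tau=\lambda^2/(1+q^2)$. For each node $i$, choose a shortest path $i_0,\dots,i_d=i$ from $S$, where $d=d(i)$. Place flow $(1-q^2)\tau q^{-2(d-t)}$ on $(i_t,i_{t+1})$ for $0\le t<d$, and flow $\tau$ on $(i,i)$. For this flow, $\varphi^{\rm out}-q^2\varphi^{\rm in}$ equals $(1-q^2)\tau q^{-2d}$ at $i_0$ and vanishes elsewhere.

Add these $n$ flows, and add flow $\tau Z$ on $(j,j)$ for each $j\in S$. At the nodes outside $S$, both sides of (5) vanish. At $j\in S$,
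$$
s(\varphi_j^{\rm out}-q^2\varphi_j^{\rm in})\le2s(1-q^2)\tau Z=2s^2\lambda^2Z=\lambda\sqrt Z\le\sqrt{\varphi_j^{\rm out}+q^2\varphi_j^{\rm in}} .
$$
Lemma 3 gives $z\in\mathcal Z$ with $\mu_i(z)\ge(1+q^2)\tau=\lambda^2$ for all $i$. By Corollary 1, $\lambda^*\ge\lambda$. Finally, $s^2\le2(1-r)$. ∎

**Corollary 2** *(Orders of decay).* Fix $r$ and $p$. For $\kappa\ge2$, let
$$
\gamma(\kappa)=\frac12+\frac{\ln(1/q)}{\ln\kappa}.
$$

(i) For fixed $D$, the grid $\{0,\dots,L\}^D$ controlled from one corner has $\lambda^*=\Theta(q^{DL})$.

(ii) For fixed $\Delta\ge3$, the maximum of $\lambda^*$ over graphs with $n$ nodes, degree at most $\Delta$, and $p$ control nodes is $\Theta(n^{-\gamma(\Delta-1)})$.

(iii) For fixed $m\ge1$, networks in $\mathcal N(G,S,r)$ with $m$ bilinear inputs satisfy $\lambda_{\min}(\mathcal W)=O(n^{-\gamma(m+1)})$, uniformly over all graphs.

*Proof.* For (i), apply Theorem 2 with $Z_\infty\ge q^{-2DL}$ and $Z\le q^{-2DL}(1-q^2)^{-D}$.

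For the upper bounds in (ii) and (iii), we have $\dim\mathcal U_k\le3p\kappa^k$. This holds with $\kappa=\Delta-1$ by counting the nodes with $d(i)<k$, and with $\kappa=m+1$ by counting the products that define $\mathcal U_k$. For $n\ge6p$, take $k=\lfloor\log_\kappa(n/(6p))\rfloor$. Then $n-\dim\mathcal U_k\ge n/2$, and Lemma 6 gives $\lambda_{\min}(\mathcal W)=O(n^{-\gamma(\kappa)})$.

For the lower bound in (ii), fill a $(\Delta-1)$-ary tree level by level, and include its root in $S$. Its depth $R$ is at most $1+\log_{\Delta-1}n$. Apply Theorem 2 with $Z\le nq^{-2R}$. ∎

**Example 3** *(The line network revisited).* The directed modulation of Example 1 achieves $\lambda_{\min}(\mathcal W)\ge1$ with $\rho(\Phi)<0.14$. Consider any reciprocal network on the same line, with the same control node and $\rho(\Phi)\le0.14$. By Theorem 2,
$$
\lambda_{\min}(\mathcal W)\le2.4\,(0.071)^{n-1},
$$
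however many bilinear inputs it has. •

The next example shows that the logarithm in Theorem 2 is unavoidable. Program (9) therefore captures information that the distances do not.

**Example 4** *(Distances do not determine the optimum).* Let $q^2=1/2$ and $n=2^L$. Level $0$ consists of the single control node, and level $k\in\{1,\dots,L\}$ has $2^{L-k}$ nodes.

In the first graph, join all pairs of nodes in consecutive levels. Spread a total flow $2^{1-k}$ evenly over the edges from level $k-1$ to level $k$. The control node has outflow $1$ and inflow $0$. Every other node has inflow $2/n$ and outflow at most $1/n$. Thus (5) holds, and $\lambda^*\ge n^{-1/2}$.

In the second graph, select one hub in each level, and join each node of level $k$ to the hub of level $k-1$. The distances $d(i)$ are the same as before. Put $\ell_i=h_i=2^k$ at the hub of level $k$, and $(\ell_i,h_i)=(2^{k-1},2^k)$ at the other nodes of that level. Then (6) holds. Since $\lambda_{\min}(\mathcal W)\le\omega_i\le1/(1-r)$, inequality (7) gives
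$$
s\,\lambda_{\min}(\mathcal W)^2\sum_{k=1}^L(2^{L-k}-1)2^{k-1}\le\frac4{1-r}.
$$
The sum is at least $(L-2)n/2$, so $\lambda^*=O((n\ln n)^{-1/2})$. •

## VI. Heterogeneous Self-Loop Modulation

The designs above modulate edges with several inputs. This section considers a single input with a diagonal matrix $F$.

Color the nodes with $\chi=\Delta^2+1$ colors so that distinct nodes at distance at most two have different colors. A greedy coloring achieves this. Let $c(i)$ be the color of node $i$. Given $\zeta_1,\dots,\zeta_\chi\in[0,1)$, define
$$
F=\operatorname{diag}(\zeta_{c(1)},\dots,\zeta_{c(n)}),\qquad C=\Big[\frac1{1-\zeta_a\zeta_{a'}}\Big]_{a,a'=1}^{\chi},\qquad \mathcal S(X)=\sum_{t\ge0}F^tXF^t .
$$

**Lemma 7** *(Diagonal comparison).* Let $A$ be symmetric and supported on $G$. Let $\nu\in\mathbb R^\chi$ have positive entries, and put $\Lambda=\operatorname{diag}(\nu_{c(1)},\dots,\nu_{c(n)})$.

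(i) If $C\le\operatorname{diag}(\nu)$, then $\mathcal S(A\operatorname{diag}(y)A)\le\operatorname{diag}(\Lambda(A\circ A)y)$ for all $y\ge0$.

(ii) If $C\ge\operatorname{diag}(\nu)$ and the network $(A,F,B)$ has $\rho(\Phi)<1$, then for every $T\geq0$,
$$
\mathcal W\ge\operatorname{diag}\Big(\sum_{t=0}^T\big(\Lambda(A\circ A)\big)^t\Lambda b\Big).
$$

*Proof.* Let $X=A\operatorname{diag}(y)A+\operatorname{diag}(y')$ with $y,y'\ge0$. Then $X\ge0$, and its diagonal is $(A\circ A)y+y'$. Also, $X_{ij}=0$ for distinct nodes of the same color. Since $\mathcal S(X)_{ij}=C_{c(i)c(j)}X_{ij}$, we have
$$
\mathcal S(X)-\operatorname{diag}\big(\Lambda((A\circ A)y+y')\big)=\big[(C-\operatorname{diag}(\nu))_{c(i)c(j)}\big]_{i,j}\circ X .
$$
By the Schur product theorem, the right side is negative semidefinite in case (i) and positive semidefinite in case (ii). Taking $y'=0$ proves (i).

For (ii), rewrite (1) as $\mathcal W=\mathcal S(A\mathcal WA+BB^T)$. Taking $y'=b$ shows that $\mathcal W\ge\operatorname{diag}(y)$ with $y\ge0$ implies $\mathcal W\ge\operatorname{diag}(\Lambda(A\circ A)y+\Lambda b)$. Iterate this implication from $y=0$. ∎

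**Theorem 3** *(One self-loop input suffices, at a smaller margin).* There is $r'<1$, depending only on $\Delta$ and $r$, with the following property. For every network in $\mathcal N(G,S,r)$, with Gramian $\mathcal W$, there is a network $(A',F,B)\in\mathcal N(G,S,r')$ with one bilinear input and diagonal $F$ whose Gramian satisfies
$$
\mathcal W'\ge\operatorname{diag}(\mathcal W_{11},\dots,\mathcal W_{nn}).
$$
In particular, $f(\mathcal W')\ge f(\mathcal W)$ for all four metrics.

*Proof.* We construct the network, bound its spectral radius, and then bound its Gramian.

Choose $\varepsilon\in(0,1/2)$ with $\kappa=r(1+\varepsilon)/(1-\varepsilon)<1$. Write $\delta_a=1-\zeta_a^2$. The matrix $[\sqrt{\delta_a\delta_{a'}}\,C_{aa'}]$ has unit diagonal. Its $(a,a')$ entry tends to zero when $\zeta_{a'}\to1$ with $\zeta_a$ fixed. We can therefore choose $\zeta_1<\dots<\zeta_\chi$ successively so that $\delta_1\le1/4$ and all off-diagonal entries are at most $\varepsilon/\chi$. Then
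$$
(1-\varepsilon)\operatorname{diag}(\delta)^{-1}\le C\le(1+\varepsilon)\operatorname{diag}(\delta)^{-1}.
$$
These choices depend only on $\Delta$ and $r$.

By Theorem 1 and Proposition 2, there is an admissible $K$ with $2((I-K)^{-1}b)_i\ge\mathcal W_{ii}$ for all $i$. Let $H=\operatorname{diag}(\delta_{c(1)},\dots,\delta_{c(n)})$. Let $A'$ be the entrywise nonnegative matrix with
$$
A'\circ A'=\frac{H^{1/2}KH^{1/2}}{1-\varepsilon}.
$$
It is symmetric and supported on $G$.

To bound the spectral radius, let $\Psi(X)=A'XA'$ and $\mathcal T(X)=X-FXF$. Both operators are self-adjoint. Moreover, $\mathcal T=\mathcal S^{-1}$ and $\delta_\chi\,\mathrm{Id}\le\mathcal T\le\mathrm{Id}$. Take a positive vector $\pi$ with $K\pi\le r\pi$, and let $Y=\operatorname{diag}(H^{-1/2}\pi)$. Lemma 7(i), with $\Lambda=(1+\varepsilon)H^{-1}$, gives
$$
\mathcal S(\Psi(Y))\le\frac{1+\varepsilon}{1-\varepsilon}\operatorname{diag}(H^{-1/2}K\pi)\le\kappa Y .
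$$
By Lemma 1, $\rho(\mathcal T^{-1}\Psi)\le\kappa$. This operator is similar to the self-adjoint operator $\mathcal T^{-1/2}\Psi\mathcal T^{-1/2}$, so $-\kappa\mathcal T\le\Psi\le\kappa\mathcal T$. The Lyapunov operator $\Phi'=\mathrm{Id}-\mathcal T+\Psi$ of the new network thus satisfies
$$
-\kappa\,\mathrm{Id}\le\Phi'\le\big(1-(1-\kappa)\delta_\chi\big)\mathrm{Id}.
$$
Hence $\rho(\Phi')\le r'$, where $r'=1-(1-\kappa)\delta_\chi\in[\kappa,1)$.

Finally, apply Lemma 7(ii) with $\Lambda=(1-\varepsilon)H^{-1}$, and let $T\to\infty$. This gives
$$
\mathcal W'\ge(1-\varepsilon)\operatorname{diag}\big(H^{-1/2}(I-K)^{-1}H^{-1/2}b\big)\ge2\operatorname{diag}\big((I-K)^{-1}b\big).
$$
The second inequality holds because the diagonal entries of $H^{-1/2}$ are at least $2$ and $(I-K)^{-1}$ is entrywise nonnegative. The statement about the metrics follows from (10). ∎

Combine Theorem 3 with Corollary 2(ii), taking $\Delta=3$ and $r$ close to one. For every $\epsilon>0$, we obtain symmetric networks with one control node, one self-loop input, and a margin independent of $n$, such that $\lambda_{\min}(\mathcal W)=\Omega(n^{-1/2-\epsilon})$. Thus the exponent $1/2$ in Proposition 1 is the best one valid for all margins, even for these networks.

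Theorem 3 redesigns the drift. Our last result keeps it fixed, as in [1, Section VI].

**Theorem 4** *(Self-loop modulation of a prescribed network).* Let $A$ be symmetric and supported on $G$, with $|A_{ij}|\ge\beta>0$ on every edge. Let $\alpha>0$ satisfy $\rho(A)^2+\alpha^2\le r$, and let $R=\max_id(i)$. There is a diagonal $F$ with $\|F\|\le\alpha$ such that $(A,F,B)\in\mathcal N(G,S,r)$ and
$$
\lambda_{\min}(\mathcal W)\ge g\,(g\beta^2)^R,\qquad g=c_\Delta\,\alpha^{2\Delta^2},
$$
where $c_\Delta\in(0,1]$ depends only on $\Delta$. Conversely, every network in $\mathcal N(G,S,r)$ satisfies
$$
\lambda_{\min}(\mathcal W)\le\frac{2\sqrt p\,q^R}{1-r}.
$$

*Proof.* Take $\zeta_a=\alpha a/\chi$. Then $\rho(\Phi)\le\|A\|^2+\|F\|^2\le r$.

Let $V$ be the $\chi\times\chi$ Vandermonde matrix with entries $(a/\chi)^t$, where $1\le a\le\chi$ and $0\le t<\chi$. It is invertible. Expand $C$ as the sum of the positive semidefinite matrices $[\zeta_a^t\zeta_{a'}^t]$, $t\ge0$, and keep the first $\chi$ terms. This gives
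$$
C\ge\alpha^{2(\chi-1)}VV^T\ge gI,\qquad c_\Delta=\min\{1,\lambda_{\min}(VV^T)\}.
$$
Apply Lemma 7(ii) with $\Lambda=gI$ and $T=R$. A shortest path from $S$ to $i$ shows that the term $t=d(i)$ has $i$-th entry at least $g(g\beta^2)^{d(i)}$. Since $g\beta^2\le1$, the lower bound follows.

The upper bound follows from Theorem 2, because $Z_\infty\ge q^{-2R}$. ∎

For fixed $\Delta$, $p$, $\alpha$, $\beta$, and $r$, the best reciprocal modulation of such a network therefore gives $\lambda_{\min}(\mathcal W)=e^{-\Theta(R)}$ as $n\to\infty$. An inverse polynomial value is attainable if and only if $R=O(\ln n)$.

**Example 5** *(Homogeneous versus heterogeneous self loops).* Let $A$ be one quarter of the adjacency matrix of a complete binary tree controlled from its root. Then $\rho(A)\le3/4$ and $R\le\log_2n$. For $F=I/n$, the minimum eigenvalue is exponentially small in $n$ by [1, Theorem 6]. By Theorem 4, a diagonal $F$ with the same bound $\|F\|\le1/n$ achieves $\lambda_{\min}(\mathcal W)\ge e^{-O(\ln^2n)}$. With the bound $\|F\|\le1/2$, a diagonal $F$ achieves $\lambda_{\min}(\mathcal W)\ge n^{-O(1)}$. •

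## VII. Conclusions

We have determined, within a factor of two and on every connected graph, the optimal Gramian-based metrics of reciprocal bilinear networks with a given stability margin and freely chosen weights. With a fixed margin and a fixed number of control nodes, reciprocal modulation cannot keep the minimum eigenvalue away from zero. On bounded-degree graphs, it can make the decay polynomial exactly when all nodes lie within logarithmic distance of the control nodes, and one self-loop input is enough for this. We do not know whether the factor two in Corollary 1 can be lowered to one. Other open problems are a constant-factor design method for a prescribed drift, and the exact decay exponent for a given number of bilinear inputs.
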